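# Lazy Federated Learning over Multiple Access Channels: A Staircase Cost and a Sawtooth Gain on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) of over-parameterized networks is limited by the uplink. Two suggested remedies are to compress the updates, which are small in the lazy regime, and to superpose them on a multiple access channel (MAC). We determine how much these remedies can achieve in a basic random model. There are $C=\lfloor N^\alpha\rfloor$ clients, with $\alpha$ not an integer, each holding one uniform point of the sphere in $\mathbb R^N$ and a random label. A sufficiently wide one-hidden-layer ReLU network must reach a fixed training loss within squared distance $\beta C$ of its initialization. Here $\beta$ ranges from a large constant, the scale of gradient descent, to any fixed power of $N$. Each channel use delivers a word of fixed length.

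We prove that the optimal number of MAC uses, over all interactive protocols, is $\Theta(C+N^{\lceil\alpha\rceil}/\beta)$. Thus smaller weight movement requires more communication. We also determine the optimum over orthogonal channels with a fixed schedule, up to a logarithmic factor in general and up to constants for $\beta\le N^{\lceil\alpha\rceil}/C$. For constant $\beta$, the MAC saves a factor $\Theta(N^{\alpha-\lfloor\alpha\rfloor})$. This gain collapses each time the number of clients passes a power of the dimension.

## 1 Introduction

In FL, a server fits one model to data held by many clients, who report to it over a constrained uplink (McMahan et al., 2017). We consider a large population of devices with one sample each. For a network $g$ with weights $\mathbf W$, the objective is

$$\frac1C\sum_{c=1}^C\big(g(\mathbf W,\mathbf z_c)-y_c\big)^2. \tag{1}$$

We ask how many uplink channel uses, counted over the whole of training, are needed to make (1) small.

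### 1.1 Over-parameterized FL and Lazy Training

A wide network is governed by its neural tangent kernel (NTK) while its weights stay near initialization (Jacot et al., 2018; Chizat et al., 2019). Du et al. (2019) used this to prove exponential convergence of gradient descent, and Huang et al. (2021) extended the argument to federated averaging (FedAvg). On well-conditioned data, fitting $C$ labels moves the weights by a squared Frobenius distance of order $C$, regardless of the width.

### 1.2 Compression in FL-MAC

The COFL-MAC framework (Anonymous) argues that lazy updates are sparse. Its clients apply a common Gaussian matrix to each neuron's update, the MAC adds the results, and the server runs sparse recovery. The scheme analyzed there uses the channel at least once per neuron per round. That paper also expects the advantage of the MAC to grow with the number of clients, and leaves scalability as future work.

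This raises two questions. How far can any compression method lower the cost while keeping the weights near initialization? How much of the saving is due to superposition?

### 1.3 Contributions

We answer both questions for the random data and wide networks of Section 2. Let $k=\lceil\alpha\rceil$, and let $\beta C$ be the permitted squared movement.

- **MAC cost.** The optimum is $\Theta(C+N^k/\beta)$, independently of the width. The lower bound holds even if one party knows all the data.
- **Orthogonal cost.** Let $p$ be the least integer with $N^p\ge\beta C$. With a fixed schedule and unlimited feedback, the optimum per client is of order $\min\{C^{1/(p-1)},N\beta^{-1/p}\}$, up to a logarithmic factor in the first term.
- **Gain from superposition.** For constant $\beta$, orthogonal access needs $\Theta(CN)$ bits, a constant number per coordinate of the raw data, and the MAC gain is $\Theta(N^{\alpha-\lfloor\alpha\rfloor})$. Over all polynomial $\beta$, the largest gain is $\Theta(C^{1/k})$.

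Section 2 gives the model and two protocols. Section 3 proves the bounds, Section 4 discusses them, and Section 5 concludes.

**Notation:** Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\nu$ for the uniform measure on $\mathbb S^{N-1}$ and $\|f\|_s$ for the $L^s(\nu)$ norm. Logarithms are natural, and $N$ is sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on quantities declared fixed.

## 2 Lazy Training in an FL-MAC Setup

### 2.1 FL-NTK Framework

Fix a non-integer $\alpha>0$, a number $a\ge1$ and a target loss $\delta\in(0,1)$. Put

$$C=\lfloor N^\alpha\rfloor,\qquad k=\lceil\alpha\rceil,\qquad B^2=\beta C,\qquad 1\le\beta\le N^a.$$

**Assumption 1.** Client $c$ holds $\mathbf z_c\sim\nu$ and a uniform label $y_c\in\{\pm1\}$, all independent. The network input is the unit vector $\mathbf x=(\mathbf z,1)/\sqrt2$, whose last coordinate provides a bias.

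As in COFL-MAC, the network is

$$g(\mathbf W,\mathbf z)=\frac1{\sqrt M}\sum_{i=1}^M b_i\max\{\mathbf w_i^T\mathbf x,0\}.$$

The $b_i$ are independent uniform signs and are not trained. The initialization $\mathbf W_0$ is standard Gaussian.

**Assumption 2.** The width satisfies $M\ge N^2B^8$.

Write $g_0=g(\mathbf W_0,\cdot)$ and $r_c=y_c-g_0(\mathbf z_c)$. For every $\mathbf z$, we have $\mathbb Eg_0(\mathbf z)^2=1/2$ and $\mathbb Eg_0(\mathbf z)^4\le3$. The loss of a correction $f$ to the initial network is

$$\mathcal L(f)=\frac1C\sum_c\big(r_c-f(\mathbf z_c)\big)^2.$$

With $t=\mathbf z^T\mathbf z'$, the NTK is

$$H(\mathbf z,\mathbf z')=\frac{1+t}2\Big(\frac14+\frac1{2\pi}\arcsin\frac{1+t}2\Big)=\sum_{j\ge0}a_jt^j,$$

where the $a_j$ are positive absolute constants with sum $1/2$.

We recall some facts about spherical harmonics. Those of fixed degree $j$ form a space of dimension $d_j\asymp N^j$. Let $\boldsymbol\Phi_j(\mathbf z)$ list an orthonormal basis of this space, divided by $\sqrt{d_j}$. Then $\boldsymbol\Phi_j(\mathbf z)^T\boldsymbol\Phi_j(\mathbf z')=P_j(t)$, where $P_j(1)=1$ and

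$$(2j+N-2)\,tP_j=(j+N-2)P_{j+1}+jP_{j-1}.$$

By this recurrence, $t^j$ is a convex combination of $P_0,\dots,P_j$, and for fixed $j$,

$$P_j(t)=\big(1+O(1/N)\big)t^j+\sum_{1\le i\le j/2}O(N^{-i})\,t^{j-2i}. \tag{2}$$

Hence $H=\sum_j\omega_jP_j$, with $\omega_j>0$, $\sum_j\omega_j=1/2$, and $\omega_j\asymp1$ for fixed $j$. If $f_j$ denotes the degree-$j$ component of $f$, the reproducing kernel Hilbert space $\mathcal H$ of $H$ has norm

$$\|f\|_{\mathcal H}^2=\sum_j\frac{d_j}{\omega_j}\|f_j\|_2^2, \tag{3}$$

and $\|f\|_\infty\le\|f\|_{\mathcal H}$.

### 2.2 Communication Framework

All parties share the initialization and unlimited randomness, independent of the data. Each channel use delivers a $q$-bit word, with $q$ fixed. The server broadcasts this word for free, so every later transmission may depend on it.

- On the **MAC**, every client transmits a real number. The server receives a $q$-bit quantization of the sum, using a quantizer of its choice.
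- Under **orthogonal access**, one client transmits the word. The schedule is fixed in advance and need not treat clients equally.

A protocol is *admissible* if its output always satisfies $\|\mathbf W-\mathbf W_0\|_F\le B$ and the expectation of (1) is at most $\delta$. Let $n_{\rm MAC}$ and $n_{\rm orth}$ be the least worst-case numbers of channel uses of admissible protocols. Computation is unrestricted.

Our lower bounds count received bits, and our protocols need one bit per use. We therefore take $q=1$.

### 2.3 Proposed Schemes

Each scheme produces a correction $f$. Lemma 1 converts it to weights.

**Scheme 1 (MAC), with parameter $m$.** Choose a uniformly random $m$-dimensional subspace of the degree-$k$ harmonics, and let $\mathbf e(\mathbf z)\in\mathbb R^m$ list an $L^2(\nu)$-orthonormal basis of it. Put $\mathbf s=\sum_cr_c\mathbf e(\mathbf z_c)$, and let $U_1,\dots,U_m$ be shared independent uniform variables on $[0,1]$.

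The server finds $Q_i=\lfloor s_i/\sqrt C+U_i\rfloor$ by $O(1+|Q_i|)$ threshold comparisons, each of which is one MAC use. It sets

$$\widehat s_i=\sqrt C\,(Q_i-U_i+1/2),\qquad f=\widehat{\mathbf s}^T\mathbf e/m.$$

**Scheme 2 (orthogonal access), with parameters $j,\ell$.** Each client is assigned an independent uniform orthonormal frame $\mathbf o_{c,1},\dots,\mathbf o_{c,\ell}$ in $\mathbb R^N$. It sends the signs $\sigma_{c,i}$ of $\mathbf o_{c,i}^T\mathbf z_c$. It also sends $\widehat r_c$, which is $r_c$ clipped to $[-\ell,\ell]$ and rounded to a multiple of $1/\ell$. This takes $O(\ell)$ bits. The server sets

$$\mathbf v_c=\frac1{\sqrt\ell}\sum_i\sigma_{c,i}\mathbf o_{c,i},\qquad \rho=\sqrt{\frac{2\ell}{\pi N}},\qquad f(\mathbf z)=\rho^{-j}\sum_c\widehat r_cP_j(\mathbf v_c^T\mathbf z).$$

## 3 Analysis of the Communication Cost

We state six lemmas, proved in Appendix B, and then derive the main theorem.

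### 3.1 Movement of the Weights and the Kernel Ball

**Lemma 1.** *Let $B\ge1$ and $M\ge N^2B^8$. With probability $1-o(1)$ over the initialization, the sets*

$$\{g(\mathbf W,\cdot)-g_0:\|\mathbf W-\mathbf W_0\|_F\le B\}\quad\text{and}\quad\{f:\|f\|_{\mathcal H}\le B\}$$

*are within Hausdorff distance $O(N^{-1/4})$ in the supremum norm.*

### 3.2 What the Server Learns about the Clients

A short message leaves the server with a posterior of bounded density. The next lemma limits how large a function can be under such a posterior.

**Lemma 2.** *Fix an integer $p\ge1$. Let $1\le\ell\le N$ be an integer, and let $\mu\le4^\ell\nu$ be a probability measure.*

*(a) If $f$ has only degrees below $p$, then $\int f^2d\mu\lesssim\ell^{p-1}\|f\|_2^2$.*

*(b) If $f$ has only degrees at least $p$, then $\int f^2d\mu\lesssim(\ell/N)^p\|f\|_{\mathcal H}^2$.*

With feedback, the posteriors of different clients are dependent random measures. Their moments nevertheless obey the usual bounds for independent sums.

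**Lemma 3.** *Consider an orthogonal protocol with i.i.d. samples $\zeta_c$ and independent private coins. Let $\widehat{\mathbb E}$ denote expectation given the transcript. All sums below range over a fixed set of $C'$ clients.*

*(a) If $\mathbf v$ is a bounded vector function with mean zero, then*

$$\mathbb E\Big\|\sum_c\widehat{\mathbb E}\mathbf v(\zeta_c)\Big\|^2=\sum_c\mathbb E\|\widehat{\mathbb E}\mathbf v(\zeta_c)\|^2.$$

*(b) Let $\mathbf X$ be a positive semidefinite $d\times d$ matrix function with mean $\overline{\mathbf X}$. Suppose that $\mathbf S_c=\widehat{\mathbb E}\mathbf X(\zeta_c)\preceq L\mathbf I$ always, and put $\mathbf S=\sum_c\mathbf S_c$. Then*

$$\mathbb E\|\mathbf S\|\le2C'\|\overline{\mathbf X}\|+2L\log\big(1+C'\operatorname{tr}\overline{\mathbf X}/L\big).$$

*This also holds with $\mathbf S_c=\mathbf X(\zeta_c)$, provided $\mathbf X\preceq L\mathbf I$.*

*(c) If moreover $\overline{\mathbf X}=\mathbf I$, then $P[\lambda_{\min}(\mathbf S)\le C'/2]\le d\,e^{-C'/(8L)}$.*

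### 3.3 Small Families of Models

The server can output at most $2^n$ models after receiving $n$ bits. Unless $n$ is large, their components of degree $k$ and somewhat above are small on the data.

**Lemma 4.** *Fix $J>k$. Let $\mathcal F$ be a deterministic set of at most $2^n$ functions, each with $\|f\|_{\mathcal H}\le B$ and with degrees in $[k,J)$. Then*

$$\mathbb E\max_{f\in\mathcal F}\frac1C\sum_c|f(\mathbf z_c)|\lesssim\sqrt{\frac{\beta(n+C)}{N^k}}.$$

### 3.4 Performance of the Proposed Schemes

**Lemma 5.** *For $C\le m\le d_k$, Scheme 1 makes $O(m)$ channel uses in expectation, and*

$$\mathbb E\mathcal L(f)\lesssim C/m,\qquad\mathbb E\|f\|_{\mathcal H}^2\lesssim CN^k/m.$$

**Lemma 6.** *For fixed $j\ge k$, and $\ell\le N$ with $\ell\to\infty$, Scheme 2 satisfies*

$$\mathbb E\mathcal L(f)\lesssim C/\ell^j+o(1),\qquad\mathbb E\|f\|_{\mathcal H}^2\lesssim C(N/\ell)^j.$$

### 3.5 Main Result

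**Theorem 1.** *There is a constant $\beta_0=\beta_0(\alpha,a,\delta)$ such that the following holds under Assumptions 1 and 2, for $\beta_0\le\beta\le N^a$. First,*

$$n_{\rm MAC}\asymp C+\frac{N^k}\beta. \tag{4}$$

*Second, let $p$ be the least integer with $N^p\ge\beta C$. Then*

$$\min\Big\{\Big(\frac C{\log N}\Big)^{\frac1{p-1}},\ \frac N{\beta^{1/p}}\Big\}\lesssim\frac{n_{\rm orth}}C\lesssim\min\Big\{C^{\frac1{p-1}},\ \frac N{\beta^{1/p}}\Big\}, \tag{5}$$

*where the first entry of each minimum is omitted if $p=1$.*

*Proof.* Note that $k\le p\le\alpha+a+1$. Both minima in (5) lie between $C^{1/p}$ and $N$.

**Step 1: upper bounds.** Let $A$ be a large constant. On the MAC, run Scheme 1 with $m=\lceil A(C+d_k/\beta)\rceil$. We have $m\le d_k$ if $\beta_0\ge2A$.

For orthogonal access, let $\ell_*$ be the right-hand minimum in (5). Run Scheme 2 with $\ell=\lceil A\ell_*\rceil$, which is at most $N$ if $\beta_0\ge A^{\alpha+a+1}$. If $\ell_*=N\beta^{-1/p}$, take $j=p$. Otherwise take $j=p-1$. In that case $C^{1/j}\le N$, so $j\ge k$. Since $N^{p-1}<\beta C\le N^p$, both choices give

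$$C/\ell^j\le1/A,\qquad(N/\ell)^j\le\beta/A.$$

By Lemmas 5 and 6, both schemes have $\mathbb E\mathcal L(f)\lesssim1/A+o(1)$ and $\mathbb E\|f\|_{\mathcal H}^2\lesssim B^2/A$, with constants independent of $A$.

Declare failure if $\|f\|_{\mathcal H}>B$, if the event of Lemma 1 fails, or if Scheme 1 would exceed $Am$ uses. By Markov's inequality, failure has probability $O(1/A)+o(1)$. On failure, output $\mathbf W_0$. Otherwise output the weights that Lemma 1 provides for $f$. Since $\mathbb Er_c^4\lesssim1$, Cauchy–Schwarz bounds the expected loss by $O(A^{-1/2})+o(1)$. This is below $\delta$ for large $A$.

**Step 2: reduction for the lower bounds.** Take an admissible protocol with $n$ uses. Given the initialization and all coins, its expected loss is at most $(1+\delta)/2$ with probability at least $(1-\delta)/(1+\delta)$. We can therefore fix these variables so that this loss bound holds, Lemma 1 applies, and $\|g_0\|_2\lesssim1$.

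Replace each output by its approximation from Lemma 1. We obtain a deterministic protocol whose output $f$ lies in a fixed set $\mathcal F$ with

$$|\mathcal F|\le2^n,\qquad\|f\|_{\mathcal H}\le B,\qquad\mathbb E\mathcal L(f)\le\delta_1:=(3+\delta)/4<1. \tag{6}$$

**Step 3: lower bound for the MAC.** We use only (6). Let $\chi$ clip a real number to $[-1,1]$. For $y=\pm1$ we have $(y-v)^2\ge1-2y\chi(v)$, so

$$\frac{1-\delta_1}2\le\mathbb E\max_{f\in\mathcal F}\frac1C\sum_cy_c\,\chi\big(g_0(\mathbf z_c)+f(\mathbf z_c)\big). \tag{7}$$

By (A1), the right side is $O(\sqrt{n/C})$. Hence $n\gtrsim C$. We may now assume $n\le N^k$, since otherwise there is nothing to prove.

Put $\gamma=\alpha-k+1\in(0,1)$ and $\ell=\lceil N^{1-\gamma/2}\rceil$. Choose a fixed $J>k$ with $B^2(\ell/N)^J\le N^{-2}$. Split $f=f^{\rm lo}+f^{\rm mid}+f^{\rm hi}$ into degrees in $[0,k)$, $[k,J)$ and $[J,\infty)$. Then

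$$|\chi(g_0+f)-\chi(g_0+f^{\rm lo})|\le|f^{\rm mid}|+\min\{2,|f^{\rm hi}|\}.$$

*Low degrees.* We have $\chi(v)=\frac12\int_{-1}^1\operatorname{sign}(v-\tau)\,d\tau$. The functions $f^{\rm lo}-\tau$ lie in a space of dimension $O(N^{k-1})=o(C)$. By (A2), the right side of (7) with $f^{\rm lo}$ in place of $f$ is $o(1)$.

*High degrees.* Let $E_f=\{|f^{\rm hi}|>N^{-1/2}\}$. If $\nu(E_f)\ge4^{-\ell}$, then Lemma 2(b), applied to $\nu$ conditioned on $E_f$, would give $N^{-1}\lesssim N^{-2}$. Thus $\nu(E_f)<4^{-\ell}$. The probability that some $E_f$ contains more than $CN^{-\gamma/4}$ samples is at most

$$2^{n+C}\,4^{-\ell CN^{-\gamma/4}}=o(1),$$

because $\ell CN^{-\gamma/4}\gtrsim N^{k+\gamma/4}$. The high degrees therefore contribute $o(1)$ to (7).

*Middle degrees.* Lemma 4 and (7) now give $1\lesssim\beta(n+C)/N^k$. Together with $n\gtrsim C$, this proves (4).

**Step 4: lower bound for orthogonal access.** Let $\ell_0$ be the left-hand minimum in (5), and put $\ell=\lceil\varepsilon\ell_0\rceil$ for a small constant $\varepsilon>0$. Suppose that $n\le(1-\delta_1)C\ell/2$. Then a fixed set of $C'\ge(1+\delta_1)C/2$ clients send at most $\ell$ bits each. In the rest of the proof, sums range over these clients.

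Modify the protocol as follows. Each of these clients, independently with probability $2^{-\ell}$, sends fresh fair coins in all its slots. On previously impossible transcripts, define the messages arbitrarily and output $f=0$. The expected loss changes by $O(C2^{-\ell}B^2)=o(1)$. Hence the expected average loss on the $C'$ clients is bounded away from $1$. Since $\mathbb E[y_cg_0(\mathbf z_c)]=0$ and $\|g_0\|_2\lesssim1$, we obtain

$$\mathbb E\sum_cy_cf(\mathbf z_c)\gtrsim C,\qquad\mathbb E\sum_cf(\mathbf z_c)^2\lesssim C. \tag{8}$$

For each of these clients, the likelihood of its own bits now lies in $[4^{-\ell},1]$, whatever its sample. Its posterior therefore has density at most $4^\ell$.

Split $f$ at degree $p$, and write

$$f=\boldsymbol\xi^T\mathbf u+\boldsymbol\theta^T\boldsymbol\psi.$$

Here $\mathbf u$ lists an $L^2(\nu)$-orthonormal basis of the degrees below $p$. The vector $\boldsymbol\psi$ is $B$ times an $\mathcal H$-orthonormal basis of the span of the remaining parts of the finitely many outputs. The coefficients are functions of the transcript, with $\|\boldsymbol\xi\|\le B$ and $\|\boldsymbol\theta\|\le1$. Also $\|\boldsymbol\psi(\mathbf z)\|\le B$.

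Let $\kappa\in(0,1/(32p))$ be a small constant. The implicit constants below do not depend on $\kappa$ or $\varepsilon$. If $\varepsilon$ is small enough in terms of $\kappa$, Lemma 2 gives

$$\widehat{\mathbb E}\,\mathbf u(\mathbf z_c)\mathbf u(\mathbf z_c)^T\preceq\frac{\kappa C}{\log N}\mathbf I,\qquad\widehat{\mathbb E}\,\boldsymbol\psi(\mathbf z_c)\boldsymbol\psi(\mathbf z_c)^T\preceq\kappa C\,\mathbf I. \tag{9}$$

Let $\mathbf S_u$ and $\mathbf S_\psi$ be the sums of these matrices over $c$. Lemma 2(b) with $\mu=\nu$ and $\ell=1$ gives $\|\mathbb E\boldsymbol\psi\boldsymbol\psi^T\|\lesssim B^2/N^p\le1$. By Lemma 3(b) and (c),

$$\mathbb E\|\mathbf S_\psi\|\lesssim C\log N,\qquad P[\lambda_{\min}(\mathbf S_u)\le C'/2]\le N^{p-1/(16\kappa)}\le N^{-p}.$$

Outside this exceptional event,

$$\frac{C'}2\|\boldsymbol\xi\|^2\le\boldsymbol\xi^T\mathbf S_u\boldsymbol\xi\le2\sum_c\widehat{\mathbb E}f(\mathbf z_c)^2+2\|\mathbf S_\psi\|.$$

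On the event, $\|\boldsymbol\xi\|^2\le B^2\le N^p$. With (8), this shows that $\mathbb E\|\boldsymbol\xi\|^2\lesssim\log N$.

By (9) and Cauchy–Schwarz, $\|\widehat{\mathbb E}\,y_c\mathbf u(\mathbf z_c)\|^2\le\kappa C/\log N$ and $\|\widehat{\mathbb E}\,y_c\boldsymbol\psi(\mathbf z_c)\|^2\le\kappa C$. Lemma 3(a) now yields

$$\begin{aligned}\mathbb E\sum_cy_cf(\mathbf z_c)&=\mathbb E\,\boldsymbol\xi^T\sum_c\widehat{\mathbb E}\,y_c\mathbf u(\mathbf z_c)+\mathbb E\,\boldsymbol\theta^T\sum_c\widehat{\mathbb E}\,y_c\boldsymbol\psi(\mathbf z_c)\\&\lesssim\sqrt{\log N}\sqrt{\frac{\kappa C^2}{\log N}}+\sqrt{\kappa C^2}=2\sqrt\kappa\,C.\end{aligned}$$

For small $\kappa$ this contradicts (8). Hence $n\gtrsim C\ell_0$. $\square$

## 4 Discussions

### 4.1 Impact of the MAC

**Corollary 1.** *In the setting of Theorem 1, if $\beta\le N^k/C$, then*

$$\frac{n_{\rm orth}}{n_{\rm MAC}}\asymp N^{\alpha-\lfloor\alpha\rfloor}\,\beta^{1-1/k}.$$

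*For every $\beta\in[\beta_0,N^a]$ the ratio is $O(C^{1/k})$, and this order is attained at $\beta=N^k/C$.*

*Proof.* If $\beta\le N^k/C$, then $p=k$ and both minima in (5) equal $N\beta^{-1/k}$, while $n_{\rm MAC}\asymp N^k/\beta$. The resulting expression is nondecreasing in $\beta$ and has order $C^{1/k}$ at the endpoint. For larger $\beta$ we have $p\ge k+1$, so $n_{\rm orth}\lesssim C^{1+1/k}$ and $n_{\rm MAC}\asymp C$. $\square$

For constant $\beta$, the orders are as follows.

| Clients | MAC | Orthogonal access | Gain |
|---|---|---|---|
| $0<\alpha<1$ | $N$ | $CN$ | $C$ |
| $1<\alpha<2$ | $N^2$ | $CN$ | $C/N$ |
| $2<\alpha<3$ | $N^3$ | $CN$ | $C/N^2$ |

Superposition saves the full factor $C$ only when $\alpha<1$. The jumps occur because polynomials of degree $j$ cannot fit many more than $N^j$ random labels. Beyond that point the server must approximate a direction in the next harmonic space, which is about $N$ times larger.

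### 4.2 Impact of Compression

The recovery assumption of COFL-MAC bounds the relative error of each neuron's update. When it holds in every round, it places the scheme at constant $\beta$, whatever compressor is used.

**Proposition 1.** *Let Assumption 1 hold, let $M\ge N^3C^4$, and fix $\epsilon<1$. Run FedAvg with $K$ local steps of size $\eta$, where $\eta K=O(C^{-2})$. Suppose that in every round the server replaces the true increment $\boldsymbol\Delta$ by some $\widehat{\boldsymbol\Delta}$ with $\|\widehat{\boldsymbol\Delta}-\boldsymbol\Delta\|_F\le\epsilon\|\boldsymbol\Delta\|_F$. With probability $1-o(1)$, the global iterates have total path length $O(\|\mathbf r\|)$, where $\mathbf r=(r_c)_c$ and $\mathbb E\|\mathbf r\|^2=3C/2$.*

COFL-MAC spends at least $M$ channel uses in each round. At the same scale of movement, Theorem 1 shows that a fixed loss can be reached with $O(N^k)=o(CN)$ uses in total. No change of sensing matrix, decoder or local training can lower that order. Any further saving requires moving farther from initialization: the cost falls in inverse proportion to the squared distance, until it reaches a constant number of bits per label.

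### 4.3 Related Works

**Sketching and over-the-air computation:** The benefit of superposition for computing sums goes back to Nazer & Gastpar (2007). Scheme 1 uses the familiar idea of random projection. Acharya et al. (2019) use it to learn norm-bounded linear models with communication nearly independent of the dimension, and Rothchild et al. (2020) use sketches in FL. The projection method of Acharya et al. does not constrain the norm of its output. Equation (4) gives the optimal price of that constraint in our model.

**Information needed to interpolate:** The closest lower bound we know is the law of robustness of Bubeck & Sellke (2021). A family of $2^n$ functions with Lipschitz constant $L$ can fit random labels only if $nL^2\gtrsim CN$. Taking $L$ of order $B$ gives $n\gtrsim N/\beta$, which (4) improves by the factor $N^{k-1}$. Dagan et al. (2019) prove quadratic one-way communication bounds for linear prediction. Brown et al. (2021) construct learning tasks that force models to memorize their inputs, and Iurada et al. (2025) study when random-feature models permit input reconstruction. These works do not give a trade-off with weight movement or compare the two access models.

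**Kernels in high dimension:** Transitions at integer $\alpha$ are known for the test error of kernel methods (Liang et al., 2020; Ghorbani et al., 2021). The same harmonic decomposition underlies our communication bounds.

**Techniques:** Lemma 1 uses the activation-counting argument of Du et al. (2019). Lemma 3 combines Tropp's (2012) use of Lieb's theorem with the standard product structure of protocol posteriors. Lemma 4 uses the Maurey–Pisier rotation argument (Pisier, 1986).

## 5 Conclusions and Future Work

For wide ReLU networks with one random sample per client, staying near initialization has a communication price, which we determined up to constants on the MAC. At the scale of gradient descent, the gain from superposition is a sawtooth in the exponent $\alpha$. We have not removed the logarithm in (5). Our results also leave open integer $\alpha$, the dependence on a vanishing target loss, and orthogonal access with data-dependent schedules or many samples per client.

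## APPENDIX

**Roadmap:** Appendix A states the standard results we use. Appendix B proves the lemmas and Proposition 1.

## A Standard Inequalities

**(A1) Maxima.** The expected maximum of $R$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\log R}$.

**(A2) VC bounds** (see Dudley, 1999). Consider a class of VC dimension at most $d$ and $m$ i.i.d. points. Its normalized Rademacher average is $O(\sqrt{d/m})$. With probability at least $1-e^{-d}$, all empirical frequencies are within $O(\sqrt{d/m})$ of their probabilities. For fixed $g_0$, the sets $\{g_0+f>0\}$, with $f$ in a $d$-dimensional space, have VC dimension at most $d$. Intersections of two half-spaces in $\mathbb R^{N+1}$ have VC dimension $O(N)$.

**(A3) Hypercontractivity** (Beckner, 1992). A spherical harmonic $f$ of degree $j$ satisfies $\|f\|_s\le(s-1)^{j/2}\|f\|_2$ for $s\ge2$.

**(A4) Concavity** (Lieb, 1973). For symmetric $\mathbf Z$, the map $\mathbf Y\mapsto\operatorname{tr}\exp(\mathbf Z+\log\mathbf Y)$ is concave on positive definite matrices.

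**(A5) Gram matrices** (Ghorbani et al., 2021). For $C\le N^\alpha$ independent uniform points and fixed $k>\alpha$, we have $\|(P_k(\mathbf z_c^T\mathbf z_{c'}))_{c,c'}-\mathbf I\|\to0$ in probability. This is used only for Proposition 1.

## B Proofs of the Lemmas and the Proposition

**Proof of Lemma 1**

By (A2), with probability $1-o(1)$ the empirical law of the initial neurons is accurate to $O(\sqrt{N/M})$ on all intersections of two half-spaces. We work on this event.

Let $\boldsymbol\Theta=\mathbf W-\mathbf W_0$ have columns $\boldsymbol\theta_i$, with $\|\boldsymbol\Theta\|_F\le B$, and put $\tau=(B^2/M)^{1/3}$. Neuron $i$ can change its activation at $\mathbf x$ only if $\|\boldsymbol\theta_i\|>\tau$ or $|\mathbf w_i(0)^T\mathbf x|\le\tau$. Uniformly in $\mathbf x$, the fraction of such neurons is at most

$$\frac{B^2}{M\tau^2}+\tau+O\big(\sqrt{N/M}\big)\lesssim N^{-1/2}B^{-2}. \tag{B1}$$

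Each contributes at most $\|\boldsymbol\theta_i\|/\sqrt M$ to the linearization error, and the other neurons contribute nothing. By Cauchy–Schwarz,

$$\|g(\mathbf W,\cdot)-g_0-\langle\boldsymbol\Theta,\nabla g(\mathbf W_0,\cdot)\rangle\|_\infty\lesssim N^{-1/4}.$$

The linearized functions form the radius-$B$ ball of the empirical kernel $H_M$. On our event, $\|H_M-H\|_\infty\lesssim N^{-1/2}B^{-4}$.

Restrict both kernel balls to any finite set of points, with Gram matrices $\mathbf H_M$ and $\mathbf H$. The restrictions are compact convex sets with support functions $B\sqrt{\mathbf v^T\mathbf H_M\mathbf v}$ and $B\sqrt{\mathbf v^T\mathbf H\mathbf v}$. These differ by $O(N^{-1/4})\|\mathbf v\|_1$. By duality, the restrictions are within Hausdorff distance $O(N^{-1/4})$ in the maximum norm, uniformly over finite sets. Both balls are compact under pointwise convergence, so the bound extends to the sphere. $\square$

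**Proof of Lemma 2**

For $F\ge0$, we have $\int F\,d\mu\le(\int F^\ell d\mu)^{1/\ell}\le4\|F\|_\ell$. By (A3),

$$\int f_j^2\,d\mu\le4(2\ell)^j\|f_j\|_2^2.$$

Summing over boundedly many degrees proves (a). Combined with (3), it also proves (b) for the part of $f$ with degrees in $[p,2p)$.

The remaining part lies in the space with kernel $R=\sum_{j\ge2p}\omega_jP_j$. Its squared $L^2(\mu)$ norm is at most $\|f\|_{\mathcal H}^2$ times the norm of $R$ as an integral operator on $L^2(\mu)$.

Put $R'=\sum_{j\ge2p}a_jt^j$. Then $R'-R$ is a nonnegative combination of $P_0,\dots,P_{2p-1}$, so it is positive semidefinite. Moreover, $|R'|\le t^{2p}$. By Schur's test, the operator norm of $R$ is at most

$$\sup_{\mathbf z}\int(\mathbf z^T\mathbf z')^{2p}\,d\mu(\mathbf z')\le4\,(2p\ell/N)^p.$$

The last step uses $\int z_1^{2s}\,d\nu\le(2s/N)^s$ with $s=p\ell$. $\square$

**Proof of Lemma 3**

The likelihood of any prefix of the transcript is a product of factors, one for each client. Hence the clients' samples and coins remain independent given the prefix, and the next bit changes only the speaker's posterior. The posterior means of the different clients are therefore martingales, of which only one moves at each step.

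Part (a) follows from the orthogonality of martingale increments.

Let $\mathbf S_c(t)$ be the posterior mean of $\mathbf X(\zeta_c)$ after $t$ bits. It lies between $\mathbf 0$ and $L\mathbf I$. For $s>-1/L$, (A4) shows that

$$\operatorname{tr}\exp\sum_c\log\big(\mathbf I+s\mathbf S_c(t)\big)$$

is concave in each $\mathbf S_c(t)$ separately. It is thus a supermartingale, and

$$\mathbb E\operatorname{tr}\exp\sum_c\log(\mathbf I+s\mathbf S_c)\le\operatorname{tr}(\mathbf I+s\overline{\mathbf X})^{C'}. \tag{B2}$$

The same argument applies when the samples themselves are revealed one at a time.

For (b), take $s=1/L$. We use $\log(1+x)\ge x\log2$ on $[0,1]$, the monotonicity of the trace exponential, and $(1+x)^{C'}-1\le C'xe^{C'x}$ for $x\ge0$. Subtracting $d$ from both sides of (B2) gives

$$\mathbb E\,2^{\|\mathbf S\|/L}\le\big(1+C'\operatorname{tr}\overline{\mathbf X}/L\big)\,e^{C'\|\overline{\mathbf X}\|/L}.$$

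Jensen's inequality proves (b).

For (c), take $s=-1/(2L)$ and use $\log(1-x/2)\ge-x\log2$ on $[0,1]$. This gives $\mathbb E\,2^{-\lambda_{\min}(\mathbf S)/L}\le d\,e^{-C'/(2L)}$. Markov's inequality finishes the proof, since $(1-\log2)/2>1/8$. $\square$

**Proof of Lemma 4**

Write $\mathbf z_c=\mathbf G_c/\|\mathbf G_c\|$, where $\mathbf G=(\mathbf G_c)_c$ is standard Gaussian. For $f\in\mathcal F$ and $\boldsymbol\sigma\in\{\pm1\}^C$, put $F(\mathbf G)=\sum_c\sigma_cf(\mathbf z_c)$. There are at most $2^{n+C}$ such functions. They have mean zero, and their maximum is $\max_f\sum_c|f(\mathbf z_c)|$.

We first bound their gradients. Let $h_i$ enumerate the coordinates of $\sqrt{\omega_j}\,\boldsymbol\Phi_j$ for $k\le j<J$. These are orthonormal in $\mathcal H$. Let $\mathbf X(\mathbf z)$ be the Gram matrix of their spherical gradients at $\mathbf z$. For every $F$,

$$\|\nabla F(\mathbf G)\|^2\le\Lambda(\mathbf G)^2:=B^2\max_c\|\mathbf G_c\|^{-2}\,\Big\|\sum_c\mathbf X(\mathbf z_c)\Big\|.$$

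For a unit tangent vector $\mathbf v$, differentiating the kernel in both arguments gives $\sum_i(\partial_{\mathbf v}h_i)^2=\sum_{k\le j<J}\omega_jP_j'(1)\lesssim1$. Hence $\|\mathbf X(\mathbf z)\|\lesssim1$.

Degree-$j$ harmonics have Laplace eigenvalue $j(j+N-2)$. So $\mathbb E\mathbf X$ is diagonal with entries $\omega_j\,j(j+N-2)/d_j$. Its norm is $O(N^{1-k})$ and its trace is $O(N)$. Since $\alpha>k-1$, Lemma 3(b) gives

$$\mathbb E\Big\|\sum_c\mathbf X(\mathbf z_c)\Big\|\lesssim CN^{1-k}+\log N\lesssim CN^{1-k}.$$

With $s=\lceil\log C\rceil$, we also have

$$\mathbb E\max_c\|\mathbf G_c\|^{-2}\le\big(C\,\mathbb E\|\mathbf G_1\|^{-2s}\big)^{1/s}\le\frac e{N-2s}.$$

Radii and directions are independent, so $\mathbb E\Lambda^2\lesssim B^2C/N^k$.

Let $\mathbf G'$ be an independent copy of $\mathbf G$, and put $\mathbf G(\tau)=\mathbf G\sin\tau+\mathbf G'\cos\tau$. Almost surely no block of this path vanishes. For each $\tau$, the vectors $\mathbf G(\tau)$ and $\dot{\mathbf G}(\tau)$ are independent standard Gaussians. By Jensen's inequality and then (A1), applied conditionally on $\mathbf G(\tau)$,

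$$\begin{aligned}\mathbb E\max_FF(\mathbf G)&\le\mathbb E\max_F\big(F(\mathbf G)-F(\mathbf G')\big)\\&\le\int_0^{\pi/2}\mathbb E\max_F\big\langle\nabla F(\mathbf G(\tau)),\dot{\mathbf G}(\tau)\big\rangle\,d\tau\lesssim\sqrt{n+C}\;\mathbb E\Lambda.\end{aligned}$$

Divide by $C$ and substitute $B^2=\beta C$. $\square$

**Proof of Lemma 5**

Write $\mathbf e_c=\mathbf e(\mathbf z_c)$. Given the initialization and the subspace, the vectors $r_c\mathbf e_c$ are i.i.d. By Bessel's inequality, their mean has norm at most $\|g_0\|_2$. Therefore

$$\mathbb E\|\mathbf s\|^2\lesssim Cm+C^2\lesssim Cm,$$

and the same bound holds for $\mathbf s_{-c}=\mathbf s-r_c\mathbf e_c$.

The errors $\widehat s_i-s_i$ are independent and uniform on $[-\sqrt C/2,\sqrt C/2]$. They are also independent of the data, the initialization and the subspace. It follows that $\mathbb E\sum_i(1+|Q_i|)\lesssim m$ and, by (3),

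$$\mathbb E\|f\|_{\mathcal H}^2=\frac{d_k}{\omega_km^2}\,\mathbb E\|\widehat{\mathbf s}\|^2\lesssim\frac{CN^k}m.$$

For the loss, write

$$f(\mathbf z_c)-r_c=r_c\Big(\frac{\|\mathbf e_c\|^2}m-1\Big)+\frac{\mathbf s_{-c}^T\mathbf e_c}m+\frac{(\widehat{\mathbf s}-\mathbf s)^T\mathbf e_c}m.$$

Given the data and the initialization, $\|\mathbf e_c\|^2/d_k$ is the squared length of a random rank-$m$ projection of a unit vector. So $\|\mathbf e_c\|^2/m$ has mean $1$ and variance at most $2/m$. The first term therefore has second moment $O(1/m)$.

Given the subspace, $\mathbf e_c$ is independent of $\mathbf s_{-c}$ and has second moment matrix $\mathbf I$. The other two terms thus have second moments $O(C/m)$ and $C/(12m)$. $\square$

**Proof of Lemma 6**

Put $\mathbf s=\sum_c\widehat r_c\boldsymbol\Phi_j(\mathbf v_c)$, so that $f=\rho^{-j}\mathbf s^T\boldsymbol\Phi_j$. Given the initialization, the summands are i.i.d., and each $\mathbf v_c$ is uniform by rotation invariance. By Bessel's inequality, the squared norm of their mean is at most the conditional second moment of $\widehat r_c$ divided by $d_j$. Since $j\ge k$,

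$$\mathbb E\|\mathbf s\|^2\lesssim C+C^2/d_j\lesssim C.$$

Hence $\mathbb E\|f\|_{\mathcal H}^2=\rho^{-2j}\,\mathbb E\|\mathbf s\|^2/\omega_j\lesssim C(N/\ell)^j$.

Let $\mathbf s_{-c}$ omit client $c$. Then

$$f(\mathbf z_c)=\widehat r_c\,\rho^{-j}P_j(\mathbf v_c^T\mathbf z_c)+\rho^{-j}\,\mathbf s_{-c}^T\boldsymbol\Phi_j(\mathbf z_c).$$

By independence, the second term has second moment $O(C\rho^{-2j}/d_j)=O(C/\ell^j)$.

The variable $\mathbf v_c^T\mathbf z_c$ is independent of $r_c$. It has the law of $\ell^{-1/2}\sum_{i\le\ell}|G_i|/\|\mathbf G\|$ for a standard Gaussian $\mathbf G\in\mathbb R^N$. By the law of large numbers and Gaussian moment bounds, $\mathbf v_c^T\mathbf z_c/\rho\to1$ in $L^{2j}$. Since $N\rho^2\to\infty$, (2) gives $\rho^{-j}P_j(\mathbf v_c^T\mathbf z_c)\to1$ in $L^2$. Finally, $\mathbb E(\widehat r_c-r_c)^2\to0$, because $\mathbb Er_c^4\lesssim1$. The first term thus differs from $r_c$ by $o(1)$ in $L^2$. $\square$

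**Proof of Proposition 1**

We adapt the path-length argument of Oymak & Soltanolkotabi (2019). Apply the proof of Lemma 1 with $B^2=N^{1/4}C$. With probability $1-o(1)$, we have $\|\mathbf r\|=o(B)$. By (A5) and the bound on $H_M-H$, we may also assume that the initial Jacobian $\mathbf J_0$ of the $C$ predictions satisfies $\|\mathbf J_0^T\mathbf v\|\gtrsim\|\mathbf v\|$ for all $\mathbf v$.

Every row of the Jacobian has norm at most $1$. By (B1), each row moves by $o(C^{-1/2})$ within distance $B$ of $\mathbf W_0$. The Jacobian therefore stays within $o(1)$ of $\mathbf J_0$ in operator norm.

Suppose the current weights are within $B/2$ of $\mathbf W_0$, with residual $\mathbf h$ satisfying $\|\mathbf h\|\le\|\mathbf r\|$. We treat weight matrices as vectors. Each local step changes the client's residual by a factor $1+O(\eta)$, so

$$\Big\|\boldsymbol\Delta-\frac{\eta K}C\mathbf J_0^T\mathbf h\Big\|=\frac{\eta K}C\,o(\|\mathbf h\|).$$

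Thus $\widehat{\boldsymbol\Delta}$ approximates $(\eta K/C)\mathbf J_0^T\mathbf h$ with relative error at most $\epsilon+o(1)$. It follows that

$$\langle\mathbf J_0^T\mathbf h,\widehat{\boldsymbol\Delta}\rangle\gtrsim\|\mathbf h\|\,\|\widehat{\boldsymbol\Delta}\|,\qquad C\|\widehat{\boldsymbol\Delta}\|=o(\|\mathbf h\|).$$

The next residual is $\mathbf h'=\mathbf h-\overline{\mathbf J}\widehat{\boldsymbol\Delta}$, where $\overline{\mathbf J}$ averages the Jacobian along the step and $\|\overline{\mathbf J}\|^2\le C$. Expanding the square gives $\|\mathbf h'\|^2\le\|\mathbf h\|^2-2c_0\|\mathbf h\|\|\widehat{\boldsymbol\Delta}\|$ for a constant $c_0>0$. Hence

$$\|\mathbf h'\|\le\|\mathbf h\|-c_0\|\widehat{\boldsymbol\Delta}\|.$$

Summing over rounds bounds the path length by $\|\mathbf r\|/c_0=o(B)$, which also closes the induction. $\square$
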